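# HOW MUCH CAN CORRUPTION-RATE RANDOMIZATION GAIN OVER THE BEST FIXED RATE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Randomized smoothing certifies text detectors by voting over randomly masked or deleted copies of an input. Recent work shows that drawing the corruption rate at random can reduce the sample requirement from exponential to polynomial in the certified radius, compared with a fixed rate of the same mean. We ask how much of this advantage remains when the fixed rate and its detector may be tuned, and both methods must accept benign inputs. For masking and deletion, the answer is governed by the number of dissenting votes. If votes on harmful inputs are always unanimous, the saving is nearly quadratic: matching $N$ randomized-rate samples takes $(1+o(1))N^2/(2e\log(1/\alpha)\log N)$ fixed-rate samples in the worst case, where $\alpha$ is the confidence error. If $K$ votes are expected to dissent, the largest possible gain in radius at an equal budget is $\Theta((1+K)^{1/4})$. The upper bound is a black-box reduction, and a distribution on three rates attains it. In particular, some tasks need only a constant number of samples with a random rate, but exponentially many with every fixed rate and every detector.

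## 1 INTRODUCTION

A safety detector for a large language model should keep rejecting a harmful request after an attacker edits it. Randomized smoothing (RS) provides such a guarantee by aggregating votes on corrupted copies of the request (Lécuyer et al., 2019; Cohen et al., 2019). Under masking or deletion, the guarantee against $r$ edits rests on the event that all of them are erased. At a fixed corruption rate $\mu$, this event has probability $\mu^r$, and certification needs exponentially many samples.

Anonymous (2027) addresses this cost by drawing a new rate $Q$ for each sample. When $Q$ has a Beta distribution with mean $\mu$, the erasure probability $\mathbb E[Q^r]$ decays polynomially. If every vote is correct, polynomially many samples therefore suffice.

That comparison holds the mean rate and the vote count fixed. A defender could also choose the constant rate $1-1/r$, which erases all $r$ edits with constant probability. The natural objection is that so much corruption may leave too little text to tell harmful requests from benign ones. However, the randomized certificate also relies on heavily corrupted samples. This raises a question: *if some random rate certifies the harmful inputs while accepting the benign ones, how well must the best fixed rate do?* Averaging over $Q$ does not settle it, because different inputs may benefit from different rates.

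We make three contributions. First, we show that under unanimous votes an explicit fixed rate retains a $1-O(1/\log N)$ fraction of the radius with the same $N$ samples. We also determine the worst-case cost of retaining the whole radius, including its leading constant. Second, we convert any randomized-rate detector with $K$ expected dissenting votes into a fixed-rate detector, losing a factor $O((1+K)^{1/4})$ in radius. Third, we construct tasks on which this loss is necessary. An exponential sample advantage over every fixed rate therefore exists, but only for detectors that sometimes vote incorrectly on harmful inputs.

## 2 Preliminaries and Related Work

### 2.1 Related Work

Masking certificates were developed for images and text (Levine & Feizi, 2020; Zeng et al., 2023; Chen et al., 2025), and deletion certificates extend them to edit distance (Huang et al., 2023). The closest work is Anonymous (2027), whose mechanisms and certificates we use unchanged. Its comparisons at matched mean rate remain valid, but they do not optimize the baseline or constrain benign inputs. Other work adapts the noise level to the input (Huang et al., 2025; Sun et al., 2025), uses auxiliary noise distributions to strengthen the certificate of a given smoothed classifier (Li et al., 2022; Ettedgui et al., 2022), or lowers the cost of certification through better estimation or weaker guarantees (Voráček, 2024; Zargarbashi et al., 2026). We know of no earlier bound comparing the best random rate with the best fixed rate at a given sample budget.

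Several of our tools are classical. The unanimous case uses an inequality from reliability theory (Birnbaum et al., 1966). Our hard tasks use linear secret sharing (Massey, 1993) and a gap-majority problem, whose behavior at small bias is familiar in query complexity (Ben-David & Blais, 2020). Combining frequent cheap observations with rare expensive ones is also the principle of randomized multilevel Monte Carlo (Rhee & Glynn, 2015).

### 2.2 Problem Setup

A *task* is a pair of disjoint nonempty sets $A,B\subseteq\mathcal V^n$ of harmful and benign inputs over a finite vocabulary. A *design* consists of a law for $Q\in[0,1]$ and a detector $f$. Given $Q$, each token is independently masked with probability $Q$. On the resulting text $Z$, the detector votes harmful with probability $f(Z)$ and benign otherwise. Write $p(x)=\mathbb E[f(Z)]$ and $c_r=\mathbb E[Q^r]$. The design has a *fixed rate* if $Q$ is constant.

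Let $\underline p$ be the one-sided Clopper–Pearson bound on $p(x)$ from $N$ votes, with error probability $\alpha\in(0,1/3]$. At threshold $\tau$, the masking certificate passes at radius $r$ exactly when

$$\underline p+c_r-1\ge\tau. \tag{1}$$

No better bound follows from $\underline p$ for arbitrary bounded detectors (Anonymous, 2027, Appendix B.4). We say that a design **certifies radius $r$ with $N$ samples** if, for some $\tau\in(0,1)$, every $y\in B$ has $p(y)<\tau$ and every $x\in A$ passes Equation 1 with probability at least $2/3$. This forces $r<n$. For an imperfect classifier, one can take $A$ to be the harmful inputs it certifies and $B$ the benign inputs it accepts.

Define

$$\varepsilon=1-\min_{x\in A}p(x),\qquad p_B=\max_{y\in B}p(y),\qquad \Gamma=c_r-\varepsilon-p_B. \tag{2}$$

We call $1-\varepsilon-p_B$ the *gap* and $\Gamma$ the *margin* at radius $r$, so the margin is the gap minus $1-c_r$. The *dissent* is $K=N\varepsilon$, the largest expected number of benign votes on a harmful input. A design is *unanimous* if $\varepsilon=0$. Logarithms are natural unless marked, and asymptotic constants depend only on $\alpha$.

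**Lemma 1** (Margin and sample budget)**.** *Let $v=\min(\varepsilon,p_B)$.*

*(a) If a design certifies radius $r$ with $N$ samples, then $\Gamma>0$ and $N\ge(v+\Gamma)/(18\Gamma^2)$.*

*(b) If $\Gamma>0$, every $N\ge16(\varepsilon+\Gamma)/(\alpha\Gamma^2)$ suffices.*

*(c) For a unanimous design, $N$ samples suffice exactly when $\Gamma>\gamma_N:=1-\alpha^{1/N}$.*

Appendix A.1 gives the proof.

**Deletion.** For $r\le n$, the grouped deletion certificate against $r$ edits is also Equation 1 (Anonymous, 2027, Theorem 5 and the proof of Theorem 8). Our positive results hold for deletion with the same proofs. Our hard tasks transfer by tagging each token with its position, which makes deletion and masking equivalent.

## 3 Our Method

### 3.1 Proposed Procedure

Fix the radius $r\ge1$ certified by a randomized design. We say that the rate $e^{-t/r}$ has *level* $t\in[0,\infty]$, so higher levels retain more text. The random level $T=-r\log Q$ satisfies $c_r=\mathbb E[e^{-T}]$.

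We use two procedures to remove the randomness from the level. For unanimous designs, we use the *consistency detector*, which votes harmful exactly when the corrupted text can be obtained from some member of $A$. For general designs, we split one fixed-level sample into independent samples at lower levels and aggregate the original detector's votes on them.

### 3.2 Unanimous Votes

**Theorem 2** (An explicit fixed rate)**.** *Suppose a unanimous design certifies radius $r$ with $N$ samples, and let $\gamma=\gamma_N\le1/2$. At the fixed rate $\gamma^{1/r}$, the consistency detector satisfies $p_B<\gamma^{1+e\gamma}$. It therefore certifies radius*

$$\left\lfloor\left(1-\frac1{\log_2(1/\gamma)}\right)r\right\rfloor \tag{3}$$

*with the same $N$ samples, and radius $r$ with any $N'$ samples such that $\gamma_{N'}\le\gamma(1-\gamma^{e\gamma})$.*

*Proof.* Let $\varphi_y(t)$ be the probability that the consistency detector votes harmful on a level-$t$ sample of $y\in B$. A unanimous detector must vote harmful on every possible output of a harmful input. Hence $p(y)\ge\mathbb E[\varphi_y(T)]$, and Lemma 1(c) gives

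$$\mathbb E\big[e^{-T}-\varphi_y(T)\big]>\gamma\qquad\text{for every }y\in B. \tag{4}$$

Consistency is an increasing event in the set of corrupted positions. If an increasing event on finitely many independent Bernoulli$(q)$ variables has probability $h(q)$, then $h(q^k)\le h(q)^k$ for every real $k\ge1$ (Birnbaum et al., 1966; Grimmett, 1999, Theorem 2.38). Thus $\varphi_y(s)\ge\varphi_y(t)^{s/t}$ for $s\le t$. Whenever $\varphi_y(t)\ge e^{-(1+\eta)t}$ with $\eta\ge0$, we obtain

$$e^{-s}-\varphi_y(s)\le\begin{cases}\eta\,se^{-s},&s\le t,\\ e^{-s},&s>t.\end{cases} \tag{5}$$

For $t=\log(1/\gamma)$ and $\eta=e\gamma$, both cases are at most $\gamma$, which contradicts Equation 4. So $\varphi_y(t)<\gamma^{1+e\gamma}$ for every $y$.

The margin at radius $r'$ therefore exceeds $\gamma^{r'/r}-\gamma^{1+e\gamma}$. The radius in Equation 3 has $\gamma^{r'/r}\ge2\gamma$, and both claims follow from Lemma 1(c). □

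Tuning the rate to the task saves another factor of two asymptotically, and no more.

**Theorem 3** (Exact sample advantage under unanimity)**.** *Consider all tasks and radii for which a unanimous design certifies with $N$ samples. Let $M(N)$ be the supremum, over these instances, of the smallest budget with which a unanimous fixed-rate design certifies the same radius. As $N\to\infty$,*

$$M(N)=(1+o(1))\,\frac{N^2}{2e\log(1/\alpha)\log N}. \tag{6}$$

*On the hard instances, every fixed-rate design needs $\Omega(N^2/\log N)$ samples, whether or not it is unanimous.*

*Proof sketch.* If no fixed level has a good margin, each level has a difficult benign input. Averaging Equation 5 over a suitable random level then contradicts Equation 4. For the converse, we use secret sharing to build benign inputs for which Equation 5 is nearly an equality. Appendix B gives the full proof. □

### 3.3 Dissenting Votes

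With dissent, the detector need not dominate the consistency detector, and an error at one level can be offset at another. The next theorem bounds what this can achieve.

**Theorem 4** (Black-box reduction to a fixed rate)**.** *Suppose a design with detector $f$ certifies radius $r$ with $N$ samples and dissent $K$. Then a fixed-rate design certifies radius*

$$\left\lfloor\frac{r}{10^5(1+K)^{1/4}}\right\rfloor \tag{7}$$

*with any budget of at least $N'$ samples, where $N'=O(\sqrt N)$. Its detector only corrupts its input further, calls $f$, and aggregates the votes. The $N'$ samples use $O(N)$ calls to $f$ in total.*

*Proof sketch.* We discard levels above a cutoff $L$, chosen so that the remaining gap is comparable to the total cost $W$ of the remaining levels. One sample at level $O(L)$ can simulate order $1/W$ of the original votes. Their total has a constant mean difference between the classes and, near the decision boundary, standard deviation $O(\sqrt{1+\varepsilon/W})$. Lemma 1 bounds this by $O((1+K)^{1/4})$. When $L$ is large, a second aggregation rule avoids losing a factor of $L$. Appendix C gives the full proof. □

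In particular, suppose all $N$ votes are correct with probability at least $1/2$ on each harmful input. Then $K\le\log2$, and randomization gains at most a constant factor in radius. With more dissent, the gain can be unbounded.

**Theorem 5** (Separation from every fixed rate)**.** *Let $10^5/\alpha\le K\le N$ and $r\ge1$. There is a task on which a design with three rates certifies radius $r$ with $N$ samples and dissent at most $K$, while every fixed-rate design needs at least $e^{r/\sqrt K}/36$ samples to certify any radius*

$$r'\ge\frac{235\,r}{(\alpha K)^{1/4}}. \tag{8}$$

*For masking, the vocabulary is binary.*

*Proof sketch.* Recognizing a harmful input requires two checks. One concerns a bias of order $w\asymp K^{-1/2}$ in a block of tokens, and is cheapest when about one token of that block survives. The other concerns a bit that is hidden below a constant level. A random rate performs the first check often and the second rarely. A fixed rate must retain enough text for the second check. It then sees order $1/w$ tokens of the first block, but their distinguishing advantage grows only as the square root of their number. Appendix D gives the full proof. □

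Taking $K=N$ to be a large constant gives a constant budget for the random rate and a budget exponential in $r$ for every fixed rate.

To combine the two theorems, let $R_{\rm random}(N,K)$ be the largest radius certified on a task with $N$ samples and dissent at most $K$. Let $R_{\rm fixed}(N)$ be the largest radius certified with $N$ samples at a fixed rate, with no restriction on dissent.

**Corollary 6** (Largest gain in radius)**.** *For all sufficiently large $N$, uniformly over $0\le K\le N$,*

$$\sup_{\text{tasks}}\frac{R_{\rm random}(N,K)}{1+R_{\rm fixed}(N)}=\Theta\big((1+K)^{1/4}\big). \tag{9}$$

*Proof.* Theorem 4 gives the upper bound, since $N'\le N$ for large $N$. For $K\ge10^5/\alpha$, let $r\to\infty$ in Theorem 5. For smaller $K$, take $A=\{1^n\}$ and $B=\{0^n\}$ with $n$ even. At rate $2^{-2/n}$, the consistency detector has margin $1/4$ at radius $n/2$, while $R_{\rm fixed}(N)<n$. □

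## 4 Consequences for Existing Mechanisms

**Finite budgets.** Table 1 evaluates Theorem 2. Its entries hold for every task, radius, and rate distribution.

Table 1: Guarantees for the fixed rate $\gamma_N^{1/r}$ when a unanimous design certifies radius $r$ with $N$ samples and $\alpha=0.01$. Radii are rounded down to integers.

| $N$ | Radius with the same budget | Budget sufficient for radius $r$ |
|---|---|---|
| $10^3$ | $0.87\,r$ | $1.6\times10^4$ |
| $10^4$ | $0.90\,r$ | $1.1\times10^6$ |
| $10^5$ | $0.93\,r$ | $8.1\times10^7$ |

**Beta rates.** The default distribution of Anonymous (2027) is $\mathrm{Beta}(a,1)$ with $a=1/9$. At large radii, this family gains only a constant factor, regardless of budget or dissent.

**Proposition 7.** *If a design with $Q\sim\mathrm{Beta}(a,1)$ certifies radius $r\ge30a$ with any number of samples, then the fixed rate $e^{-e/r}$ certifies radius $\lfloor r/4\rfloor$ with $O(1)$ samples. Each sample uses one call to the original detector.*

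Appendix C.4 gives the proof. For $a=1/9$, the result applies to every $r\ge4$.

## 5 Conclusion

Against a tuned baseline, the value of rate randomization depends on dissent. Under unanimity it saves at most a nearly quadratic number of samples. With $K$ expected dissenting votes, it can enlarge the radius by a factor of order $(1+K)^{1/4}$ and no more.

These results concern certificates computed from the vote count. The consistency detector may be expensive to evaluate, the constants in Theorems 4 and 5 are large and unoptimized, and the hard tasks are synthetic. Uniform substitution remains open, because our splitting argument does not apply to it.

### AI USE STATEMENT

This paper, including its proofs, was written by an AI system. No experiments were run.

# A BASIC TOOLS

### A.1 Proof of Lemma 1

(a) Since $\tau>p_B$, passing Equation 1 implies $\underline p>p_B+1-c_r=1-\varepsilon-\Gamma$. By coverage, this has probability at most $\alpha$ whenever the vote probability is at most $1-\varepsilon-\Gamma$. At vote probability $1-\varepsilon$, it has probability at least $2/3$. Hence $\Gamma>0$, and the two laws of the $N$ votes have total variation distance at least $1/3$.

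Squared total variation is at most $\sum_z(\sqrt{P(z)}-\sqrt{P'(z)})^2$, which is subadditive over products. Using $(\sqrt a-\sqrt b)^2\le(a-b)^2/\max(a,b)$ and $1-\varepsilon\ge p_B+\Gamma$ gives

$$\frac19\le N\Gamma^2\left(\frac1{\varepsilon+\Gamma}+\frac1{1-\varepsilon}\right)\le\frac{2N\Gamma^2}{v+\Gamma}.$$

(b) Take $\tau=p_B+\Gamma/2$, so that passing means $\underline p\ge1-\varepsilon-\Gamma/2$. Consider the event that at most $N(\varepsilon+\Gamma/4)$ votes are benign. By Chebyshev's inequality, it has probability at most $\alpha$ when each vote is benign with probability $\varepsilon+\Gamma/2$. The Clopper–Pearson bound therefore passes on this event. Chebyshev's inequality also gives the event probability at least $1-\alpha\ge2/3$ on every harmful input.

(c) Here $\underline p=\alpha^{1/N}$ on $A$, and a threshold with $p_B<\tau\le c_r-\gamma_N$ exists exactly when $\Gamma>\gamma_N$. □

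### A.2 Hiding a Bit below a Prescribed Level

Both hard tasks use a block that reveals one bit only when enough text is retained. We call it a *lock*.

**Lemma 8** (Locks)**.** *Given $r\ge1$, $0<t_-<t_+<\infty$, and $\xi\in(0,1)$, there are disjoint sets $C_0,C_1$ of binary words of equal length, and an upward-closed family of "opening" sets of positions, with these properties:*

1. *On an opening set, the tokens of a word in $C_b$ determine $b$.*
2. *On any other set, uniform words from $C_0$ and $C_1$ have the same law.*
3. *The probability $o(t)$ that the retained set opens the lock at level $t$ is at most $\xi$ for $t\le t_-$ and at least $1-\xi$ for $t\ge t_+$.*

*Proof.* For $v_1,\dots,v_m\in\mathbb F_2^k$, let $C_b=\{(\langle v_i,u\rangle)_{i\le m}:u_1=b\}$. A set opens the lock if its vectors span the first basis vector $e_1$, which gives property 1. Otherwise some $u^*$ with $u_1^*=1$ is orthogonal to all of its vectors. The bijection $u\mapsto u+u^*$ then gives property 2.

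Choose the $v_i$ independently and uniformly. By union bounds, a given set of size $j$ opens with probability at most $2^{j-k}$ and fails to open with probability at most $2^{k-j}$. Let $m\to\infty$ with $k/m$ tending to a limit strictly between $1-e^{-t_-/r}$ and $1-e^{-t_+/r}$. The law of large numbers shows that the expectation of $o(t_-)+1-o(t_+)$ tends to zero. Some choice of vectors thus satisfies property 3, by monotonicity of $o$. Since an opening set exists, $C_0$ and $C_1$ are disjoint. □

# B PROOF OF THEOREM 3

Fix $\delta\in(0,1)$. In both parts, we first let $N\to\infty$, using $\gamma_N\sim\log(1/\alpha)/N$, and then let $\delta\to0$.

### B.1 Upper Bound

Put $\gamma=\gamma_N$, $\Lambda=\log(1/\gamma)$, and $\kappa=2e\gamma^2\Lambda/(1+3\delta)$. Suppose the consistency detector has margin at most $\kappa$ at every fixed level. For each $t$, choose $y_t\in B$ maximizing $\varphi_y(t)$, with ties broken in a fixed order. When $\kappa e^t<1$,

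$$\varphi_{y_t}(t)\ge e^{-t}-\kappa=e^{-(1+\eta_t)t},\qquad \eta_t=-\frac{\log(1-\kappa e^t)}t.$$

Draw $t=\Lambda+\log U$, where $U$ is uniform on $[\delta,1+\delta]$ and independent of $T$. Uniformly in $U$, we have $\eta_t=(1+o(1))\kappa U/(\gamma\Lambda)$. For large $N$, it follows that

$$\mathbb E[\eta_t]=(1+o(1))\,e\gamma\,\frac{1+2\delta}{1+3\delta}\le e\gamma.$$

Also $\mathbb P(t<s)\le[\gamma e^s-\delta]_+$. For each $s$, Equation 5 therefore gives

$$\mathbb E_t\big[e^{-s}-\varphi_{y_t}(s)\big]\le e\gamma se^{-s}+\min\big\{e^{-s},[\gamma-\delta e^{-s}]_+\big\}.$$

The right side is at most $\gamma$ for large $N$:

- For $s\le\Lambda+\log\delta$, its second term vanishes.
- For $\Lambda+\log\delta<s\le2\Lambda$, it is at most $\gamma-e^{-s}(\delta-2e\gamma\Lambda)$.
- For $s>2\Lambda$, it is at most $(1+2e\gamma\Lambda)\gamma^2$.

Setting $s=T$ and averaging contradicts Equation 4. Some fixed level thus has margin greater than $\kappa$, and $\lceil\log(1/\alpha)/\kappa\rceil$ samples suffice by Lemma 1(c). None of these estimates depends on the task or radius.

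### B.2 Lower Bound

Now put $\gamma=(1+\delta)\gamma_N$, $\Lambda=\log(1/\gamma)$, and $\kappa=2e\gamma^2\Lambda$, and take an integer $r\ge\gamma^{-2}$. Let $t$ range over the grid $1,1+\delta,1+2\delta,\dots$, ending at the first point that is at least $\log(1/\kappa)+\delta$. Set $\eta_t=\kappa e^t/t$.

**The task.** An input has one segment for each grid point $t$. The segment contains a plain block of $d_t=\lceil r(1+\eta_t)\rceil$ bits, and a lock with $t_-=t-\delta$, $t_+=t$, $\xi=\gamma^2$, and opening probability $o_t$.

In $A$, all plain bits are one and all locks encode one. The set $B_t$ is defined in the same way, except that in segment $t$ all plain bits are zero and the lock encodes zero. Let $B=\bigcup_tB_t$, and define

$$\psi_t(s)=e^{-s}-e^{-sd_t/r}(1-o_t(s)).$$

The subtracted term is the probability that, at level $s$, the plain block of segment $t$ is fully masked and its lock stays closed.

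**Every fixed rate has a small margin.** On that event, uniform inputs from $A$ and $B_t$ give the same output law. The margin of any detector at level $s$ is therefore at most $\min_t\psi_t(s)$. This is at most $\kappa$ if $s\ge\log(1/\kappa)$.

Otherwise, let $t$ be the first grid point with $t\ge s+\delta$. Then $o_t(s)\le\gamma^2$, so

$$\psi_t(s)\le(\eta_t+1/r)se^{-s}+\gamma^2\le\eta_tse^{-s}+2\gamma^2.$$

If $t=1$, then $\eta_tse^{-s}\le\kappa$. If $t>1$, then $s<t<s+2\delta$, and $\eta_tse^{-s}\le e^{2\delta}\kappa$. Every fixed-rate margin is thus at most $(e^{2\delta}+o(1))\kappa$. Parts (c) and (a) of Lemma 1 give the two stated sample lower bounds.

**A random rate has a large margin.** Let the detector vote benign exactly when it sees a plain zero or opens a lock encoding zero. It is unanimous and has margin $\min_t\mathbb E[\psi_t(T)]$.

With probability $1/2$, take $T=1$. Otherwise take $T=\max(0,\Lambda+\log U)$, where $U$ has density $2u$ on $(0,1)$. We use the bounds

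$$\psi_t(s)\ge e^{-s}(1-e^{-s\eta_t})\ge0\quad\text{for all }s,\qquad \psi_t(s)\ge(1-\gamma^2)e^{-s}\quad\text{for }s\ge t.$$

Fix $t$ and write $z=\min(1,\gamma e^t)$. We have $\eta_t\ge2e\gamma z$. This is immediate for $t\le\Lambda$, and follows for $t>\Lambda$ because $e^t/t$ increases on $[1,\infty)$. The two components of $T$ then give

$$\begin{aligned}\mathbb E[\psi_t(T)]&\ge\frac{1-e^{-2e\gamma z}}{2e}+\frac{1-\gamma^2}2\int_z^1\frac\gamma u\,2u\,du\\&\ge(1-e\gamma)\gamma z+(1-\gamma^2)\gamma(1-z)\ \ge\ (1-e\gamma)\gamma.\end{aligned}$$

This exceeds $\gamma_N$ for large $N$, so $N$ samples suffice. □

# C PROOFS OF THEOREM 4 AND PROPOSITION 7

### C.1 Simulating Votes from One Sample

Let $s_t(x)$ be the probability, under the original design on input $x$, that $T\le t$ and the vote is benign.

**Lemma 9** (Splitting and counting)**.**

*(a) One sample at a finite level $\ell$ can be converted into independent samples at levels $t_1,\dots,t_k$ whenever $\sum_it_i\le\ell$.*

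*(b) For finite $t>0$ and an integer $k\ge1$, one sample at level $2t+k\,\mathbb E[T;T\le t]$ and at most $k$ calls to $f$ produce a sum $X$ of independent indicators with mean $ks_t(x)$.*

*Proof.* (a) Give each position an independent Poisson process of intensity $1/r$ on $[0,\ell]$, and retain the token when its process is nonempty. This is a level-$\ell$ sample. Given the sample, we can generate each retained token's process conditioned on being nonempty. Choose disjoint intervals of lengths $t_i$, and let sample $i$ retain the tokens having a point in interval $i$.

(b) Let $T(u)$ be the nondecreasing quantile function of $T$. Draw $U_i$ independently and uniformly from $((i-1)/k,i/k)$, and set $T_i=T(U_i)$. Keep the levels $T_1\le\dots\le T_j$ that are at most $t$.

For $i\le j-2$, the level $T_i$ is at most the average of $T(u)$ over interval $i+1$, and $T(u)\le t$ throughout that interval. The kept levels therefore sum to at most $2t+k\,\mathbb E[T;T\le t]$. Apply part (a) and count benign votes, with discarded indices contributing zero. The $k$ indicators are independent, and their means sum to $ks_t(x)$. □

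### C.2 Choosing the Cutoff

Exchanging $A$ with $B$ and $f$ with $1-f$ preserves margins and exchanges $\varepsilon$ with $p_B$. We may therefore build the new detector assuming $\varepsilon=v$, and undo the exchange afterwards. The sample bounds below use only the new margin and bounds that hold for both error probabilities. We keep $K$ for the original dissent, so $Nv\le K$.

Put $\rho=1+\varepsilon/\Gamma$. Lemma 1(a) gives

$$\rho/\Gamma\le18N,\qquad \rho\le1+\sqrt{18K}\le\sqrt{19(1+K)}. \tag{10}$$

Define

$$G(t)=\Gamma+\mathbb E[1-e^{-T};T\le t],\qquad H(t)=\mathbb E[e^{-T};T>t].$$

Then $\Gamma\le G(t)\le1$. A benign input receives a benign vote with probability at least $\varepsilon+\Gamma+1-c_r$. Discarding levels above $t$ removes at most $\mathbb P(T>t)$ of this. For $x\in A$ and $y\in B$, we conclude that

$$s_t(x)\le\varepsilon,\qquad s_t(y)\ge\varepsilon+\Gamma+\mathbb P(T\le t)-c_r=\varepsilon+G(t)-H(t). \tag{11}$$

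Choose $L\ge2$ maximizing $G(t)e^{-t/2}$ on $[2,\infty)$. The maximum exists because $G$ is bounded, nondecreasing, and right-continuous. Write $W=G(L)$ and $\delta=e^{-L/2}$, so that $G(t)\le\delta We^{t/2}$ for $t\ge2$. Using $(1-e^{-2})^{-1}<1.16$, we obtain

$$\Gamma\le G(2)\le e\delta W,\qquad H(L)\le H(2)\le1.16\int_2^\infty G(t)e^{-t}\,dt\le\delta W. \tag{12}$$

Finally, since $u/(1-e^{-u})$ increases in $u$,

$$\mathbb E[T;T\le t]\le1.16\,t\,G(t)\qquad\text{for }t\ge2. \tag{13}$$

### C.3 Aggregating the Votes

Let $r'$ be the radius in Equation 7. We distinguish two cases.

**Case 1: $L<80+2\log\rho$.** Apply Lemma 9(b) with $t=L$ and $k=\lceil40/W\rceil\le41/W$. By Equation 13, level $50L$ suffices. Equations 11 and 12 give $\mathbb E X\le k\varepsilon$ on $A$ and $\mathbb E X\ge k\varepsilon+20$ on $B$. The new detector votes benign when $X>k\varepsilon+10$.

Fix an input in $A\cup B$. Let $u\ge10$ be the distance between $\mathbb E X$ and this threshold, and let $\sigma^2=\operatorname{Var}X\le k\varepsilon+10+u$. If $\sigma\le u/2$, Chebyshev's inequality shows that the vote is correct with probability at least $3/4$.

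Otherwise we use the Berry–Esseen theorem. For a sum of independent indicators, it bounds the error of the normal approximation to the distribution function by $1/\sigma$ (Shevtsova, 2010). The standard normal distribution function satisfies $\Phi(z)\ge1/2+z/5$ on $[0,2]$. The vote is thus correct with probability at least

$$\frac12+\frac u{5\sigma}-\frac1\sigma\ge\frac12+\frac u{10\sigma}.$$

Since $u/\sigma\ge10/\sqrt{k\varepsilon+20}$, in both situations the probability is at least $1/2+g$, where

$$g=\frac1{10\sqrt{1+\varepsilon/W}}\ge\frac1{10\sqrt\rho}.$$

The margin at radius $r'$ is at least $2g-50Lr'/r$. By Equation 12 and the case assumption,

$$L\sqrt{1+\varepsilon/W}\le L+Le^{1/2-L/4}\sqrt\rho\le80+2\log\rho+2.5\sqrt\rho\le83\sqrt\rho.$$

Equation 10 gives $r'\le r/(41500\sqrt\rho)$, so $50Lr'/r\le g$ and the margin is at least $g$. By Lemma 1(b), $O(\rho)=O(\sqrt N)$ samples suffice. They use $O(\rho/\Gamma)=O(N)$ calls to $f$.

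**Case 2: $L\ge80+2\log\rho$.** Here we estimate the contribution of the low levels accurately and consult one vote from the higher levels. Put $\eta=e^{-L/12}$ and $W'=(1+\delta)W$. Then

$$\delta=\eta^6,\qquad \sqrt\eta\le1/28,\qquad \varepsilon/W'\le e\delta\rho\le1.$$

Equation 12 also gives $\mathbb P(2<T\le L)\le W+H(2)\le W'$.

We generate two independent quantities. First, with probability $\mathbb P(2<T\le L)/W'$, draw $T$ conditioned on $(2,L]$ and let $D$ indicate a benign vote at that level. Otherwise set $D=0$. Second, apply Lemma 9(b) with $t=2$ and $k=\lceil1/(\eta^3W)\rceil$, and put $Y=(X/k-\varepsilon)/W'$.

The second step needs level at most $4+4.64e\eta^3\le5$. By Lemma 9(a), one sample at level $2L$ supplies both quantities.

Write $m=\mathbb E Y=(s_2-\varepsilon)/W'$. Since $\mathbb E D=(s_L-s_2)/W'$, Equations 11 and 12 give

$$m+\mathbb E D\le0\ \text{ on }A,\qquad m+\mathbb E D\ge\frac{1-\delta}{1+\delta}\ge1-2\delta\ \text{ on }B.$$

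Moreover, $\operatorname{Var}Y\le s_2/(kW'^2)\le\eta^3(1+[m]_+)$.

The new detector votes benign if $Y>\eta$, votes harmful if $Y<-\eta$, and otherwise votes benign exactly when $D=1$. Chebyshev's inequality bounds its errors as follows.

- On $A$, we have $m\le0$. An error requires $|Y-m|>\eta$, or both $m\ge-2\eta$ and $D=1$. Its probability is at most $\eta+2\eta$.
- On $B$ with $m\le2\eta$, we have $m\ge-2\delta\ge-\eta/2$. An error requires $Y<-\eta$ or $D=0$. Its probability is at most $8\eta+3\eta$.
- On $B$ with $m>2\eta$, an error requires $Y<m/2$. Its probability is at most $4\eta^3(1+m)/m^2\le2\eta$.

Since $r'\le r/48$, the margin at radius $r'$ is at least

$$e^{-2Lr'/r}-14\eta\ge\sqrt\eta-14\eta\ge\sqrt\eta/2.$$

Both error probabilities are at most this margin, so $O(\eta^{-1/2})$ samples suffice by Lemma 1(b). Equations 10 and 12 give $\eta^{-6}\le e/\Gamma=O(N)$, so this budget is $O(N^{1/12})$. The total number of calls is $O(\eta^{-7/2}/W)=O(1/(\delta W))=O(N)$. This proves Theorem 4. □

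### C.4 Proof of Proposition 7

Here $T$ is exponential with rate $u=a/r\le1/30$. Thus $c_r=u/(1+u)$, and

$$F:=\mathbb P(T\le e)=1-e^{-eu}\ge\frac{eu}{1+eu}.$$

Given a level-$e$ sample, draw $T$ conditioned on $T\le e$, reduce the sample to level $T$, and call $f$. By Equation 11, the gap is at least $1-c_r/F\ge1-1/e-u$. The margin at radius $\lfloor r/4\rfloor$ is therefore at least

$$e^{-e/4}-1/e-1/30>1/10,$$

and Lemma 1(b) applies. □

# D PROOF OF THEOREM 5

Let $m$ be the largest even integer at most $\sqrt{\alpha K}/4$, and put $w=1/m$. Then $m\ge52$ and $m\ge\sqrt{\alpha K}/5$.

**The task.** An input consists of a block $J$ of $rm$ bits and a lock with $t_-=1/4$, $t_+=1/2$, and $\xi=\min(1/6,e^{-2wr})$. Let $\zeta$ be the fraction of zeros in $J$ and $b$ the bit encoded by the lock. Define

$$A=\{b=1,\ \zeta\le1/2\},\qquad B=\{\zeta\ge1/2+12wb\}.$$

### D.1 Three Rates Certify Radius $r$

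Put $\lambda=K/N$. Let $T$ take the values $0$, $w$, and $1/2$ with probabilities $1-\lambda$, $\lambda(1-6w)$, and $6\lambda w$. Then $1-c_r\le\mathbb E T\le4\lambda w$.

If the lock opens, the detector votes harmful exactly when $b=1$. Otherwise it chooses a retained bit of $J$ uniformly and votes harmful exactly when that bit is one. If no such bit exists, it votes harmful.

Let $o$ be the probability that the lock opens. Let $h$ be the probability that it stays closed and some bit of $J$ is retained. At level $w$, all of $J$ is masked with probability $1/e$. Hence

$$o\ge6\lambda w(1-\xi)\ge5\lambda w,\qquad \lambda\ge h\ge\lambda(1-6w)(1-\xi)(1-1/e)\ge5\lambda/12.$$

By symmetry of the mask, the probability of a benign vote is $o(1-b)+h\zeta$. This is at most $h/2$ on $A$ and at least $h/2+5\lambda w$ on $B$. Thus $\Gamma\ge\lambda w$ and $\varepsilon\le\lambda/2$, so the dissent is at most $K/2$. Lemma 1(b) applies because

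$$\frac{16(\varepsilon+\Gamma)}{\alpha\Gamma^2}\le\frac{16}{\alpha\lambda w^2}\le N.$$

### D.2 Every Fixed Rate Has an Exponentially Small Margin

Fix any detector and level $t$, and let $r'$ satisfy Equation 8. Then $r'\ge105\sqrt w\,r$. We show that the margin at radius $r'$ is at most $2e^{-2wr}$.

**Levels $t\le1/4$.** Fix a block $J$ with $\zeta=1/2$, and draw the lock uniformly from $C_1$ or from $C_0$. The resulting inputs lie in $A$ and $B$, respectively. Their output laws agree unless the lock opens. The gap, and hence the margin, is at most $\xi$.

**Levels $t>1/4$.** At $t=\infty$ the margin is nonpositive, so assume $t$ is finite. Fix a lock word in $C_1$. Draw the bits of $J$ independently, with probability of zero either $1/2-w$ or $1/2+13w$. By Hoeffding's inequality, these inputs lie in $A$ and $B$, respectively, except with probability at most $e^{-2wr}$ each. If $\Delta$ is the total variation distance between the two output laws, the gap is at most $\Delta+2e^{-2wr}$.

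Both bit probabilities lie in $[1/4,3/4]$ and differ by $14w$. The affinity $\sum_z\sqrt{P(z)P'(z)}$ at one position of the corrupted block is therefore at least $1-x$, where

$$x=196w^2(1-e^{-t/r})\le\min(196w^2t/r,\ 1/9).$$

Affinities multiply over the $r/w$ positions, and $(1-x)^2\ge e^{-9x/4}$ for $0\le x\le1/9$. The squared affinity of the full outputs is thus at least $e^{-z}$, where $z=441wt$. By the Cauchy–Schwarz inequality, $\Delta\le\sqrt{1-e^{-z}}$, so

$$1-\Delta\ge\frac{e^{-z}}{1+\sqrt{1-e^{-z}}}\ge e^{-z-\sqrt z}\ge e^{-105\sqrt w\,t}.$$

The last step uses $\sqrt w\le1/7$ and $\sqrt t\le2t$. Consequently, the margin is at most

$$e^{-tr'/r}-(1-\Delta)+2e^{-2wr}\le2e^{-2wr}.$$

At every level, Lemma 1(a) now requires at least $e^{2wr}/36\ge e^{r/\sqrt K}/36$ samples. □
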